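# How far beyond partially-specified equilibrium can regret-free players learn?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

The learner of Lehrer and Solan treats as possible every mixed action of the opponent that fits the frequencies of her signals. We ask how much of this ambiguity she can discard while keeping their payoff guarantee, uniformly over opponents. We assume that signals are private and depend only on the opponent's action, and that his mixed action is asymptotically constant. If none of the actions he uses can be imitated by a mixture of other actions, he can randomize so that all the ambiguity disappears. However he randomizes, she cannot discard a mixed action that dominates his in a Laplace-transform order. For one family of games these bounds give the exact threshold at which regret-free play can reach correlated equilibrium. In another game, reaching it in $T$ stages costs regret $T^{-1/3}$, up to a logarithmic factor, although regret $T^{-1/2}$ is otherwise attainable.

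Journal of Economic Literature classification numbers: C72, C73, D81, D83

Keywords: partially-specified correlated equilibrium, conditional regret, private monitoring, Laplace order, lower bounds.

## 1 Introduction

Lehrer and Solan (2007), henceforth LS, study players who observe noisy signals instead of actions. A player records the frequencies of her signals, lists the mixed actions of the others that could have produced them, and responds to the worst item on the list. This guarantees her the maxmin payoff against the list, and it leads the play to approximate partially-specified correlated equilibria (PSCE). Such equilibria may be far from every correlated equilibrium, and worse for all players.

Does the payoff guarantee force this outcome? Against an opponent who draws his actions independently from a fixed distribution, nothing can be removed from the list. But learning requires only that his mixed actions converge, and they also converge when he draws from larger and larger urns *without* replacement. We show that this small amount of freedom changes what can be learned, and we bound the change.

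We assume throughout that a player's signals are private and depend only on the opponent's action. Regret is required to vanish uniformly over the opponent's strategies.

Our first result improves on LS. There is a strategy that keeps their guarantee against every opponent, and acts on a shorter list when the opponent uses suitable urns. If no action can be imitated by a mixture of the others, the list is a single point. Three signals can therefore be enough for exact best responses against any number of actions. The response-function form of regret-freeness, which LS use to obtain equilibrium, cannot be improved in this way.

Our main results are two lower bounds. They apply to every way in which the opponent might encode information in a nearly stationary sequence of actions. The first identifies mixed actions that no regret-free learner can remove from the list. The second concerns speed. Suppose that signals have full support, and that the opponent's limiting mixed action has full support and holds the learner to her guarantee. If her regret and his departure from stationarity are both $o(T^{-1/3})$, she must play the worst-case response of LS after all.

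We apply the bounds to two-player games in which one player observes nothing. In a family of games indexed by $c\in(0,1)$, regret-free play can reach a correlated equilibrium exactly when $c\ge 3/4$. Neither the correlated equilibria nor the PSCE change at that value. In a second game, the exponent $1/3$ is attained. For general signals our sufficient and necessary conditions are stated in terms of two different sets, and we do not locate the boundary when the sets differ.

The payoff benchmark is due to Rustichini (1999). It is the best guarantee that depends only on the opponent's empirical distribution, and our results are consistent with this fact. Mannor and Shimkin (2003) and Lugosi, Mannor and Stoltz (2008) gave strategies that attain it, and Lehrer and Solan (2016) developed the response-function approach. Perchet (2011) obtained conditional regret of order $T^{-1/3}$ in general, and $T^{-1/2}$ for the signals considered here. The lower bounds beyond $T^{-1/2}$ of Cesa-Bianchi, Lugosi and Stoltz (2006) and Lattimore (2022) come from the cost of informative actions, which is absent from our model. We know of no earlier bounds on what a regret-free learner can do against a nearly stationary opponent.

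Several of our tools are borrowed. Noisy samples from an urn were studied by Tang and Polyanskiy (2021) and by Han and Niles-Weed (2024), who bound their divergence from independent samples. We exploit the difference that remains. Review phases and reports of past play are familiar from Radner (1985) and Lehrer (1992). The bound on speed uses an estimate of Liskevich and Perelmuter (1995) for Markov semigroups at complex times.

Section 2 introduces the three lists that we compare. Section 3 contains the model and the results, and Section 4 the proofs.

## 2 Partial specification by an urn

### 2.1 Drawing without replacement

**Example 1** Balls are Black, White or Grey. A detector reports Black and White correctly, and reports a Grey ball as Black or White with equal probabilities. Only the observer sees the reports.

An urn holds $k/2$ Black and $k/2$ White balls. If balls are drawn with replacement, the reports are fair coin tosses, and the observer cannot exclude that all the balls are Grey. Suppose instead that the urn is emptied in random order. Then exactly $k/2$ reports are Black, with probability 1. A single Grey ball would make this count random, so the law of the reports shows that there is none. Yet for large $k$, almost every draw is nearly a fair coin toss given the previous ones. ■

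### 2.2 Three sets of plausible distributions

Let $\Omega$ and $S$ be finite sets of states and signals, and let $Y=\Delta(\Omega)$. State $\omega$ generates a signal with distribution $s(\omega)\in\Delta(S)$. We extend $s$ linearly to $Y$ and, following LS, call $s(y)$ the *footprint* of $y$. For $\ell\in\mathbb R^S$ write $\ell[\omega]=\langle \ell,s(\omega)\rangle$ and $\ell[y]=\langle\ell,s(y)\rangle$.

**Definition 1** *For $y\in Y$ let*

$$
\begin{aligned}
F(y)&=\{y'\in Y: s(y')=s(y)\},\\
K(y)&=\{y'\in Y: \mathbb E_{y'}\ln \ell[\omega]\le \mathbb E_{y}\ln \ell[\omega]\ \text{ for every }\ell\text{ with }\min\nolimits_\omega\ell[\omega]>0\},\\
L(y)&=\{y'\in Y: \mathbb E_{y'}e^{\ell[\omega]}\ge \mathbb E_{y}e^{\ell[\omega]}\ \text{ for every }\ell\}.
\end{aligned}
$$

The set $F(y)$ is the list used by LS. The set $L(y)$ compares Laplace transforms of the random vector $s(\omega)$; see Shaked and Shanthikumar (2007) for orders of this kind. Call $\omega$ *imitable* if $s(\omega)$ is in the convex hull of $\{s(\omega'):\omega'\ne\omega\}$.

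**Proposition 1**

*(a) $y\in L(y)\subseteq K(y)\subseteq F(y)$. The correspondence $K$ has convex values and a closed graph.*

*(b) If no state in the support of $y$ is imitable, then $L(y)=K(y)=\{y\}$.*

*(c) $K(y)=F(y)$ for every $y$ if and only if the distinct vectors $s(\omega)$ are linearly independent.*

For instance, let $|S|=3$ and place the vectors $s(\omega)$ at distinct points of a circle. No state is imitable, although $F(y)$ has dimension $|\Omega|-3$ when $|\Omega|\ge3$ and $y$ has full support.

**Example 2** Let $\Omega=\{-2,-1,0,1,2\}$, and let the signal be $z\in\{-1,1\}$ with mean $\omega/4$. The functions $\ell[\cdot]$ are the affine functions of $\omega$. Let $y^*$ be uniform on $\{-1,1\}$. We ask how likely the state 0 can be.

In $F(y^*)$ it can have probability 1. If $y'\in K(y^*)$, expanding $\ln(1+\theta\omega)$ at $\theta=0$ gives $\mathbb E_{y'}\omega=0$ and $\mathbb E_{y'}\omega^2\ge1$. Hence $y'(0)\le 3/4$. On the other hand, $(\frac18,0,\frac34,0,\frac18)\in L(y^*)$, because

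$$\tfrac34+\tfrac14\cosh 2\theta=\tfrac12(1+\cosh^2\theta)\ge\cosh\theta .$$

Thus the answer is $3/4$ for both $K(y^*)$ and $L(y^*)$. ■

## 3 Regret-free strategies against a nearly stationary nature

### 3.1 The model

A decision maker (DM) has a finite action set $A$ and a payoff function $u:A\times\Omega\to[-1,1]$. Let $X=\Delta(A)$. At stage $t$ she chooses $x_t\in X$, possibly at random, and nature simultaneously chooses $\omega_t$. Her action is drawn from $x_t$, and she observes it together with a signal $z_t$ drawn from $s(\omega_t)$. A strategy of nature may depend on past states and on DM's past mixed and pure actions, but not on her signals. Norms of distributions are $\ell_1$ norms.

The benchmark of LS is

$$v(y)=\max_{x\in X}\min_{y'\in F(y)}u(x,y').$$

For a finite set $I$ of stages, with empirical distribution of states $\bar\omega_I$, put

$$\operatorname{reg}(I)=\Big(|I|\,v(\bar\omega_I)-\sum_{t\in I}u(x_t,\omega_t)\Big)^+,\qquad \operatorname{Reg}(I)=\sum_{x\in X}\operatorname{reg}(\{t\in I:x_t=x\}).$$

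The function $v$ is convex (Section 4.1). Therefore both quantities are subadditive over disjoint sets, and $\operatorname{reg}\le\operatorname{Reg}$. Let $R_T=\operatorname{Reg}(\{1,\dots,T\})/T$. For a strategy $\sigma$ of DM, let $\rho_T(\sigma)=\sup_\tau\mathbb E_{\sigma,\tau}R_T$, where $\tau$ ranges over nature's strategies.

**Definition 2** *A strategy $\sigma$ is* regret-free *if $\rho_T(\sigma)\to0$, and $R_T\to0$ almost surely against every strategy of nature.*

This is the payoff form of conditional regret-freeness (LS, Definition 10), with one cell for each mixed action and with uniform convergence in expectation. It implies their definition, by subadditivity and the law of large numbers. Our lower bounds use only the uniform bound on the expected external regret $\operatorname{reg}(\{1,\dots,T\})/T$.

A strategy of nature is *non-reactive* if it ignores DM's play. For such a strategy, let $y_t$ be the law of $\omega_t$ given the previous states.

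**Definition 3** *The* drift *of a non-reactive strategy from $y$ is $\eta_T=\frac1T\sum_{t\le T}\mathbb E\|y_t-y\|$. The strategy is* nearly stationary at $y$ *if $\eta_T\to0$.*

### 3.2 What a regret-free strategy can play

Write $\bar x_T=\frac1T\sum_{t\le T}\mathbb E x_t$. For $B\in\{F,K,L\}$ define

$$\mathcal A_B=\{(x,y)\in X\times Y:\ u(x,y')\ge v(y)\ \text{ for every }y'\in B(y)\}.$$

Then $\mathcal A_F\subseteq\mathcal A_K\subseteq\mathcal A_L$, and $\mathcal A_F$ is the graph of the worst-case response of LS.

**Theorem 1** *Suppose that $s$ is not constant. DM has a regret-free strategy with the following property. For every $(x,y)\in\mathcal A_K$ there is a non-reactive strategy of nature against which*

$$\frac1T\sum_{t\le T}\big(\|x_t-x\|+\|y_t-y\|\big)\to0\quad\text{almost surely}.$$

If no state is imitable, $\mathcal A_K$ contains every pair in which $x$ is a best response to $y$. The next theorem limits the improvement in general.

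**Theorem 2** *Suppose that DM's strategy is regret-free and that nature's is nearly stationary at $y$. Then $(x,y)\in\mathcal A_L$ for every limit point $x$ of $(\bar x_T)$.*

The two theorems characterize the possible limits whenever $K(y)=L(y)$. The third theorem gives the price of leaving $\mathcal A_F$.

**Theorem 3** *Suppose that $y$ and all the distributions $s(\omega)$ have full support, and that $\max_xu(x,y)=v(y)$. There is a constant $C$ such that, for every $T$, every strategy $\sigma$, and every non-reactive strategy of nature with drift $\eta_T$ from $y$,*

$$\Big(v(y)-\min_{y'\in F(y)}u(\bar x_T,y')\Big)^2\le C\,\big(\rho_T(\sigma)+\eta_T\big)\sqrt{1+T\eta_T}.$$

*In particular, if $\rho_T(\sigma)+\eta_T=o(T^{-1/3})$, every limit point of $(\bar x_T)$ is a worst-case response to $y$.*

**Remark 1** Theorem 1 needs private signals. Fix a strategy that is nearly stationary at $y$, and let $\mu_t$ be the law of $z_t$ given the previous signals. Fix $y'\in F(y)$. A nature that sees the signals can play a mixed action with footprint $\mu_t$ at distance $O(\|\mu_t-s(y)\|)$ from $y'$, by the error bound of Hoffman (1952). DM's play then has the same law as before. Vanishing regret against this nature forces $\liminf u(\bar x_T,y')\ge v(y)$, so only $\mathcal A_F$ can be reached.

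### 3.3 Response functions

LS have a second notion of regret-freeness (their Definition 9). Take a sufficiently fine finite partition of $X$. Attach to each cell the footprint nearest to the empirical distribution of the signals received while that cell was played. A strategy is *$\varepsilon$-conditional regret-free with respect to the worst-case response* if, almost surely from some $T$ on, $x_t$ is $\varepsilon$-optimal in the worst case given the footprint of its cell in all but a fraction $\varepsilon$ of the first $T$ stages. This requirement rules out the improvement in Theorem 1.

**Proposition 2** *If DM uses such a strategy and nature is nearly stationary at $y$, then*

$$\liminf_T\ \min_{y'\in F(y)}u(\bar x_T,y')\ge v(y)-3\varepsilon .$$

In Example 1, give DM a safe action that pays 0, and a risky action that pays $-1$ on Grey and 1 otherwise. Let $y$ be uniform on Black and White. Against the strategy of nature that Theorem 1 provides for the risky action, the strategy of that theorem earns 1. Every strategy covered by Proposition 2 earns at most $3\varepsilon$ in expectation in the long run.

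A gap of this kind exists whenever the distinct vectors $s(\omega)$ are linearly dependent. By Proposition 1 we can then choose $y'\in F(y)\setminus K(y)$, and a risky payoff that is positive on $K(y)$ and negative at $y'$.

### 3.4 Two games

In both games player 1 chooses a guess $g\in\{-1,1\}$ and decides whether to enter ($r=1$) or stay out ($r=0$). Player 2 chooses a number $\omega$. Player 1 privately observes the signal of Example 2, and player 2 observes nothing. PSCE refers to this information: given her recommendation, player 1 knows only the mean of $\omega$, and player 2 knows nothing about the action of player 1.

Each player's regret is measured as in Section 3.1, with the other in the role of nature. We do not rescale payoffs to $[-1,1]$, since this affects only constants.

**The game $G_c$.** Let $0<c<1$ and $\omega\in\{-2,\dots,2\}$, and set

$$u_1=r\,(c-\mathbf 1_{\omega=0}),\qquad u_2=r-g\operatorname{sgn}\omega-2\cdot\mathbf 1_{|\omega|\ne1}.$$

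The mixed action $y^*$ of Example 2 strictly dominates $0$ and $\pm2$. Hence player 1 enters in every correlated equilibrium. If $x^*$ enters and guesses uniformly, then $(x^*,y^*)$ is a Nash equilibrium with payoffs $(c,1)$.

In a PSCE player 2 plays his unique maxmin action $y^*$. Player 1 cannot exclude $\omega=0$, so she stays out, and the payoffs are $(0,0)$.

**Theorem 4** *If $c\ge3/4$, there is a pair of regret-free strategies in $G_c$ under which the empirical distribution of mixed action profiles converges almost surely to the point $(x^*,y^*)$. If $c<3/4$, the expected frequency of entry tends to 0 under every pair of regret-free strategies.*

The first part also shows that Theorem 4 of LS must be read with their response-function notion, which is the one its proof uses. The payoff guarantee alone does not imply convergence to PSCE.

**The game $G^\circ$.** Let $\omega\in\{-2,0,2\}$, and set

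$$u_1=r\,(\tfrac12-\mathbf 1_{\omega=0}),\qquad u_2=(2r-1)(\mathbf 1_{\omega=0}-\tfrac12)-g\operatorname{sgn}\omega .$$

The unique maxmin action of player 2 is $y^\circ=(\frac14,\frac12,\frac14)$, and again player 1 stays out in every PSCE. The uniform mixed action $x^\circ$ and $y^\circ$ form a Nash equilibrium. As in Aumann and Maschler (1972), $x^\circ$ earns the maxmin payoff in equilibrium without guaranteeing it.

In a correlated equilibrium, the incentive constraints at $\omega=0$ and at $r=0$ give

$$\mathbb P(r=1,\omega=0)\ge\mathbb P(r=0,\omega=0)\ge\tfrac12\mathbb P(r=0).$$

The probability of entry is therefore at least $1/3$.

**Theorem 5** *There are constants $c_0,C>0$ such that the following hold in $G^\circ$ for every $T\ge2$.*

*(a) If the expected frequency of entry in the first $T$ stages under $(\sigma_1,\sigma_2)$ is at least $1/4$, then $\max_i\rho_T(\sigma_i)\ge c_0T^{-1/3}$.*

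*(b) There is a pair $(\sigma_1,\sigma_2)$, depending on $T$, such that*

$$\max_i\rho_T(\sigma_i)+\frac1T\sum_{t\le T}\mathbb E\big(\|x_t-x^\circ\|+\|y_t-y^\circ\|\big)\le C\,T^{-1/3}(\ln T)^{2/3}.$$

Without the entry requirement, both players can have regret $O(T^{-1/2})$, by Lemma 1 below. The pairs that we construct are designed jointly for the game. The lower bounds hold for all pairs, including jointly designed ones.

## 4 Proofs

The letter $C$ denotes constants that depend only on the decision problem and, in Theorem 3, on $y$.

### 4.1 Linear bounds and relative entropy: a background

By linear programming duality, $v(y)$ is the maximum of $\lambda[y]$ over the polyhedron of pairs $(x,\lambda)\in X\times\mathbb R^S$ that satisfy $\lambda[\omega]\le u(x,\omega)$ for all $\omega$. Choose a point in each minimal face. We obtain finitely many pairs $(x^j,\lambda_j)_{j\in J}$ with

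$$v(y)=\max_{j\in J}\lambda_j[y],\qquad \lambda_j[\omega]\le u(x^j,\omega).\tag{1}$$

In particular, $v$ is convex and continuous. The next lemma is essentially in Perchet (2011).

**Lemma 1** *DM has a strategy $\sigma_0$ with $\rho_T(\sigma_0)\le CT^{-1/2}$ for all $T$.*

**Proof.** DM observes all the numbers $\lambda_j(z_t)$. By internal regret minimization with full monitoring (Foster and Vohra, 1999; Hart and Mas-Colell, 2000), she can compute $q_t\in\Delta(J)$ from past signals so that

$$\sum_{t\le T}q_t(j)(\lambda_{j'}-\lambda_j)(z_t)\le C\sqrt T$$

for all $j,j',T$ and all signal sequences. She draws $j_t$ from $q_t$ and plays $x^{j_t}$. By (1),

$$\operatorname{reg}(\{t\le T:j_t=j\})\le\max_{j'}\sum_{t\le T}\mathbf 1_{j_t=j}\,(\lambda_{j'}-\lambda_j)[\omega_t].$$

For each $(j,j')$, the sums in the two displays differ by a martingale with bounded increments. Take expectations and use subadditivity. ■

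We write $D(P\|\pi)$ for relative entropy, and use the standard inequality

$$\mathbb E_Pf\le D(P\|\pi)+\ln\mathbb E_\pi e^f.\tag{2}$$

If $P$ is the law of $(\omega_1,\dots,\omega_T)$ under a non-reactive strategy, the chain rule gives

$$D(P\|y^{\otimes T})=\sum_{t\le T}\mathbb E\,D(y_t\|y).\tag{3}$$

### 4.2 The proofs of Propositions 1 and 2

**Proposition 1.** (a) The identity $\ln b=\int_0^\infty(e^{-t}-e^{-bt})\,dt/t$ gives $L(y)\subseteq K(y)$. Taking $\ell=1+t\theta$, with $\theta\in\mathbb R^S$ and $t\to0$ from both sides, gives $K(y)\subseteq F(y)$. The other assertions follow directly from the definitions.

(b) Let $\omega$ be in the support of $y$. By separation there is $\ell$ with $\ell[\omega]=0$ and $\ell[\omega']>0$ for all $\omega'\neq\omega$. Apply the definition of $K$ to $\ell+t$, divide by $\ln t<0$, and let $t\downarrow0$. This gives $y'(\omega)\ge y(\omega)$ for every $y'\in K(y)$. Hence $y'=y$.

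(c) The vectors $s(\omega)$ are probability vectors. Their distinct values are therefore linearly independent exactly when the footprint of $y$ determines the law of the random vector $s(\omega)$ under $y$. In that case $K=F$.

Conversely, suppose that $K=F$ and $s(y)=s(y')$. Then $y'\in K(y)$ and $y\in K(y')$, so the expectations of $\ln(1+t\theta[\omega])$ agree for all small $t$. All moments of $\theta[\omega]$ therefore agree. Choosing $\theta$ to take different values on the distinct vectors shows that the laws of $s(\omega)$ agree. ■

**Proposition 2.** For each cell $X'$, the sum $\sum_{t\le T}\mathbf 1_{x_t\in X'}(\delta_{z_t}-s(y_t))$ is a martingale with bounded increments. Hence

$$\mathbb E\Big\|\sum_{t\le T}\mathbf 1_{x_t\in X'}(\delta_{z_t}-s(y))\Big\|\le C\sqrt T+T\eta_T=o(T).$$

There are finitely many cells. So the footprint of the cell used at a uniformly chosen stage $t\le T$ converges in probability to $s(y)$.

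The worst-case payoff is 1-Lipschitz in the mixed action. For each mixed action it is continuous and piecewise linear in the footprint, so it is jointly continuous. At the non-exceptional stages the shortfall from optimality is at most $\varepsilon$, and at the others it is at most 2. Thus

$$\liminf_T\frac1T\sum_{t\le T}\mathbb E\min_{y'\in F(y)}u(x_t,y')\ge v(y)-3\varepsilon .$$

The minimum is concave in $x_t$, which completes the proof. ■

### 4.3 The proof of Theorem 1

We construct an observable lower estimate of DM's payoff (step 1) and use it to define a finite round (step 2). We then analyze the round (step 3) and concatenate rounds (step 4).

**Step 1: A lower estimate that is high on an urn.**

Let $ky$ be an integer vector. For a word $w\in\Omega^k$ denote by $\bar w$ its empirical distribution, and let $P$ be uniform on the words with $\bar w=y$. For $\varphi:S^k\to\mathbb R$, let $\varphi[w]$ be the expectation of $\varphi$ when the states are $w$. We claim that for every $x$ there is $\varphi$ with

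$$\varphi[w]\le u(x,\bar w)\ \text{ for all }w\in\Omega^k,\qquad \mathbb E_P\,\varphi[w]\ge\min_{y'\in K(y)}u(x,y').\tag{4}$$

By duality, the maximum of $\mathbb E_P\varphi[w]$ subject to the first condition equals the minimum of $u(x,\mathbb E_{P'}\bar w)$ over the laws $P'$ that induce the same law on $S^k$ as $P$. Fix such a $P'$ and put $y'=\mathbb E_{P'}\bar w$. The expectation of $\prod_t\ell(z_t)$ is the same under both laws. If $\ell[\cdot]>0$, Jensen's inequality gives

$$e^{k\mathbb E_y\ln\ell[\omega]}=\mathbb E_P\prod_t\ell[w_t]=\mathbb E_{P'}\prod_t\ell[w_t]\ge e^{k\mathbb E_{y'}\ln\ell[\omega]}.$$

Thus $y'\in K(y)$, which proves (4).

When $i$ balls remain in the urn, the law of the next state is their empirical distribution. Its expected distance from $y$ is at most $\sqrt{|\Omega|/i}$. The drift of $P$ from $y$ is therefore at most $2\sqrt{|\Omega|/k}$.

**Step 2: A round of type $n$.**

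Take a finite $1/n$-dense subset of $\mathcal A_K$. Since $K$ has a closed graph, $y\mapsto\min_{y'\in K(y)}u(x,y')$ is lower semicontinuous. We can therefore move the second coordinate of each pair by at most $1/n$, making it rational, so that

$$\min_{y'\in K(y)}u(x,y')\ge v(y)-1/n.\tag{5}$$

Call the resulting list $\mathcal N_n$. Choose a common denominator $k\ge4|\Omega|n^2$, and a function $\varphi$ as in (4) for each pair in the list.

The round consists of a preamble followed by $N$ blocks of length $k$. Since $s$ is not constant, a repetition code of some fixed length lets nature name any member of $\mathcal N_n$ with error probability at most $1/n$. The preamble has this length. DM plays arbitrarily during it, decodes a pair $(x,y)$, and starts playing $x$.

After block $b$ she computes, for each $j\in J$,

$$\xi_{b,j}=\frac1k\sum_{t\in\text{block }b}\lambda_j(z_t)-\varphi(\text{signals of block }b).$$

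As soon as one of the cumulative sums $\sum_b\xi_{b,j}$ exceeds $2N/n$, she switches to $\sigma_0$ for the rest of the round. There is a bound $|\xi_{b,j}|\le M$ that depends on $n$ but not on $N$.

**Step 3: Regret and play within a round.**

Let nature be arbitrary, and let $w_b$ be the word of block $b$. Before the switch, DM's play within a block does not depend on that block's signals. Since signals are private, neither does $w_b$. Given the past and $w_b$, the mean of $\xi_{b,j}$ is therefore

$$\lambda_j[\bar w_b]-\varphi[w_b]\ge\lambda_j[\bar w_b]-u(x,\bar w_b).$$

Over the blocks played before the switch, $\sum_b\xi_{b,j}\le2N/n+M$. The difference between this sum and the sum of the conditional means is a stopped martingale, whose expected absolute value is at most $2M\sqrt N$. By (1), the expected regret in these blocks is at most

$$k\big(2N/n+M+2|J|M\sqrt N\big).$$

The preamble adds an amount independent of $N$, and $\sigma_0$ adds at most $C\sqrt{kN}$. For $N$ large, the expected regret of the round is at most $3/n$ times its length.

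Now suppose that nature names $(x,y)\in\mathcal N_n$ and then empties independent urns of composition $y$. If decoding is correct, then for each $j$ the variables $\xi_{b,j}$ are i.i.d. Their mean is at most $1/n$, by (1), (4) and (5). Kolmogorov's inequality bounds the probability of a switch by $|J|M^2n^2/N$. For $N$ large, the expected average of $\|x_t-x\|+\|y_t-y\|$ over the round is at most $C/n$.

**Step 4: Concatenation.**

DM plays rounds of type 1, then of type 2, and so on. Let $t_i$ be the length of the $i$th round, and $T_i=t_1+\dots+t_i$. Repeat each type so many times that $t_i\le\sqrt{T_{i-1}}$ for all large $i$. Given $(x,y)\in\mathcal A_K$, nature names in each round of type $n$ a pair in $\mathcal N_n$ within $2/n$ of $(x,y)$.

Let $Z_i$ be either the regret of round $i$ against an arbitrary nature, or the sum of $\|x_t-x\|+\|y_t-y\|$ over that round against the nature just described. In both cases $0\le Z_i\le4t_i$, and $\mathbb E[Z_i\mid\text{past}]=o(t_i)$ uniformly. Moreover $\sum_it_i^2/T_i^2<\infty$, because its terms are eventually at most $t_i/T_i^{3/2}$.

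The strong law for martingales gives $(Z_1+\dots+Z_i)/T_i\to0$ almost surely. The expectations converge uniformly as well. An unfinished round contributes $O(\sqrt T)$, and subadditivity completes the proof. ■

### 4.4 The proof of Theorem 2

DM's expected play is affine in the signal distribution of each stage separately. This lets us compare its exponential moments under two stationary natures. Inequality (2) then transfers the bound to the given nature.

**Step 1: Replacing one stage at a time.**

Fix $y'\in L(y)$ and $\gamma\in(0,1)$. Let $\hat y$ and $\hat y'$ be obtained from $y$ and $y'$ by mixing in the uniform distribution with weight $\gamma$. Then $\hat y'\in L(\hat y)$.

For $w\in\Omega^T$, let $x_t(w)$ be the expectation of $x_t$ when nature plays $w$. It depends only on $w_1,\dots,w_{t-1}$. Define

$$\psi(w)=v(\hat y)-\frac1T\sum_{t\le T}u(x_t(w),\hat y').$$

The probability of a signal sequence is $\prod_ts(w_t)(z_t)$. So if all coordinates except $w_t$ are fixed, $\psi$ has the form $\ell[w_t]$. Applying the definition of $L$ to one coordinate after another gives, for every $p>0$,

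$$\mathbb E_{\hat y^{\otimes T}}\,e^{p\psi}\le\mathbb E_{(\hat y')^{\otimes T}}\,e^{p\psi}.\tag{6}$$

**Step 2: Using the regret bound on every word.**

Write $\rho_T=\rho_T(\sigma)$. Choose $j$ with $\lambda_j[\hat y]=v(\hat y)$. The footprints of $\hat y$ and $\hat y'$ agree, so $\lambda_j[\hat y']=v(\hat y)$ too. For every word, (1) and the regret bound give

$$\frac1T\sum_t\big(\lambda_j[w_t]-u(x_t(w),w_t)\big)\le\rho_T.$$

Consequently,

$$\psi(w)\le\rho_T+\frac1T\sum_t\Big(\lambda_j[\hat y']-\lambda_j[w_t]+u(x_t(w),w_t)-u(x_t(w),\hat y')\Big).$$

Under $(\hat y')^{\otimes T}$ the summands are bounded martingale differences. By Hoeffding's lemma, the right-hand side of (6) is at most $\exp(p\rho_T+Cp^2/T)$.

**Step 3: Changing the measure.**

Let $P$ be the law of the first $T$ states under the given strategy of nature, and put $D_T=D(P\|\hat y^{\otimes T})$. Apply (2) to $p\psi$ and optimize over $p$:

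$$v(\hat y)-u(\bar x_T,\hat y')=\mathbb E_P\psi\le\rho_T+C\sqrt{D_T/T}.$$

The function $D(\cdot\|\hat y)$ is continuous on $Y$. Since $\eta_T\to0$, (3) gives

$$D_T/T\to D(y\|\hat y)\le-\ln(1-\gamma).$$

Let $T\to\infty$ along a subsequence on which $\bar x_T\to x$, and then let $\gamma\to0$. We obtain $u(x,y')\ge v(y)$. ■

### 4.5 The proof of Theorem 3

We corrupt a fraction $\delta$ of nature's states. A direct estimate would allow DM's behavior to change by order $\delta\sqrt T$. We show that it changes by only $O(\delta\sqrt{1+T\eta_T})$ (steps 1 and 2), and then compute her regret (step 3).

**Step 1: A bound that does not depend on the horizon.**

Let $\pi=y^{\otimes T}$. For $f:\Omega^T\to\mathbb C$ put $\Lambda f=\sum_t(f-\mathbb E_tf)$, where $\mathbb E_t$ averages the $t$th coordinate according to $y$. Let $Q_\zeta=e^{-\zeta\Lambda}$ for $\zeta\in\mathbb C$. For real $h>0$, $Q_hf(w)$ is the expectation of $f$ after each coordinate of $w$ is independently resampled from $y$ with probability $1-e^{-h}$.

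**Lemma 2** *For every $f:\Omega^T\to[-1,1]$, every law $P$ on $\Omega^T$ and every $h>0$,*

$$\Big|\frac{d}{dh}\,\mathbb E_PQ_hf\Big|\le\frac7h\sqrt{1+D(P\|\pi)}.$$

**Proof.** Fix $p\ge2$. We first show that

$$\|Q_\zeta f\|_{L^p(\pi)}\le1\quad\text{whenever }|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta/\sqrt p.\tag{7}$$

This is a case of the estimate of Liskevich and Perelmuter (1995). We include the argument.

The map $\Phi(a)=|a|^{p-2}a$ is the gradient of $|a|^p/p$ on $\mathbb C=\mathbb R^2$. Its derivative is symmetric, with eigenvalues $|a|^{p-2}$ and $(p-1)|a|^{p-2}$. Such a matrix turns any vector through an angle whose tangent is at most $(p-2)/(2\sqrt{p-1})\le\sqrt p$. Integrating along the segment from $b$ to $a$ shows that $(a-b)\overline{(\Phi(a)-\Phi(b))}$ lies in the convex cone

$$\Gamma=\{\chi\in\mathbb C:\ |\operatorname{Im}\chi|\le\sqrt p\,\operatorname{Re}\chi\}.$$

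Let $w$ have law $\pi$, and let $w^t$ be $w$ with its $t$th coordinate resampled. For every complex function $g$, symmetry gives

$$\mathbb E_\pi\big[(\Lambda g)\overline{\Phi(g)}\big]=\frac12\sum_t\mathbb E\Big[\big(g(w)-g(w^t)\big)\overline{\big(\Phi(g(w))-\Phi(g(w^t))\big)}\Big]\in\Gamma .$$

For $\zeta$ as in (7) and $\chi\in\Gamma$ we have $\operatorname{Re}(\zeta\chi)\ge0$. Hence, with $g=Q_{\alpha\zeta}f$ and $\alpha\ge0$,

$$\frac d{d\alpha}\mathbb E_\pi|g|^p=-p\operatorname{Re}\Big(\zeta\,\mathbb E_\pi\big[(\Lambda g)\overline{\Phi(g)}\big]\Big)\le0 .$$

This proves (7).

The disc with center $h$ and radius $h/(2\sqrt p)$ lies in the sector of (7). By Cauchy's formula, the real function $G=h\,\frac d{dh}Q_hf$ satisfies $\|G\|_{L^p(\pi)}\le2\sqrt p$. This holds for every $p\ge2$. Using $m!\ge(m/e)^m$,

$$\mathbb E_\pi\exp\Big(\frac{G^2}{16e}\Big)\le1+\sum_{m\ge1}\frac{(8m)^m}{(16e)^m\,m!}\le2 .$$

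By (2), $\mathbb E_PG^2\le16e\,(D(P\|\pi)+\ln2)$, and the lemma follows. ■

**Step 2: Corrupting the states.**

Let $y'\in F(y)$ minimize $u(\bar x_T,\cdot)$, and put $\Delta=v(y)-u(\bar x_T,y')\in[0,2]$. Let $P$ be the law of nature's first $T$ states. Since $y$ has full support, $D(y_t\|y)\le C\|y_t-y\|$. By (3), $D(P\|\pi)\le CT\eta_T$.

For $\delta\le1/2$ define a strategy $\tau_\delta$ as follows. Draw $w$ from $P$, and replace each coordinate, independently with probability $\delta$, by a draw from $y'$. Given $w$, the signals are independent with laws $(1-\delta)s(w_t)+\delta\mu$, where $\mu=s(y)=s(y')$. Let $\bar x^\delta_T$ be DM's expected average mixed action against $\tau_\delta$.

Since the distributions $s(\omega)$ have full support, there is $h_0>0$ such that every vector

$$s^+(\omega)=\mu+e^{h_0}(s(\omega)-\mu)$$

is a probability vector. Let $f(w)$ be the expectation of $\frac1T\sum_tu(x_t,y')$ when $\sigma$ receives independent signals with laws $s^+(w_t)$. Then $|f|\le1$. Since $\mathbb E_ys^+(\omega)=\mu$, the number $Q_hf(w)$ is the same expectation under the signal laws $\mu+e^{h_0-h}(s(w_t)-\mu)$.

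Thus $\mathbb E_PQ_hf$ equals $u(\bar x_T,y')$ at $h=h_0$, and equals $u(\bar x_T^\delta,y')$ at $h=h_0-\ln(1-\delta)$. Lemma 2 gives a constant $C_1\ge2$ with

$$|u(\bar x^\delta_T,y')-u(\bar x_T,y')|\le C_1\delta\sqrt{1+T\eta_T}.\tag{8}$$

**Step 3: The regret against the corrupted strategy.**

Condition on $x_t$ and on the entire past, including the uncorrupted states. The state at stage $t$ then has law $(1-\delta)y_t+\delta y'$. Since $u(\cdot,y)\le v(y)$, DM's expected average payoff is at most

$$(1-\delta)v(y)+\eta_T+\delta\,u(\bar x_T^\delta,y').$$

Choose $j$ with $\lambda_j[y]=\lambda_j[y']=v(y)$. By (1), the expected benchmark is at least $v(y)-C\eta_T$. The regret bound and (8) now give

$$\delta\Delta\le\rho_T(\sigma)+C\eta_T+C_1\delta^2\sqrt{1+T\eta_T}.$$

Take $\delta=\Delta/(2C_1\sqrt{1+T\eta_T})\le1/2$. Then

$$\Delta^2\le4C_1\big(\rho_T(\sigma)+C\eta_T\big)\sqrt{1+T\eta_T}.\qquad ■$$

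### 4.6 The proof of Theorem 4

We begin with an observation about both games. Player 2 observes nothing, so his strategies are non-reactive and his benchmark is his maxmin value, 0. Let $\tilde y$ stand for $y^*$ in $G_c$ and for $y^\circ$ in $G^\circ$. His worst-case payoff from a mixed action $y$ is, respectively,

$$-|\mathbb E_y\operatorname{sgn}\omega|-2\,y(|\omega|\neq1)\qquad\text{and}\qquad-|\mathbb E_y\operatorname{sgn}\omega|-|y(0)-\tfrac12| .$$

Both expressions lie between $-C\|y-\tilde y\|$ and $-\|y-\tilde y\|/C$. An opponent who sees his past actions can compute $y_t$ and play the action that is worst for him. Therefore his drift from $\tilde y$ satisfies

$$\eta_T\le C\rho_T(\sigma_2).\tag{9}$$

Conversely, if he uses $y_t$ as his mixed action at stage $t$, then against every opponent

$$R_T\le\frac CT\sum_{t\le T}\|y_t-\tilde y\|.\tag{10}$$

In $G_c$, the benchmark of player 1 satisfies $v(y^*)=0$. If $c\ge3/4$, Example 2 gives $(x^*,y^*)\in\mathcal A_K$. Take the two strategies of Theorem 1. The second is regret-free by (10), and the play converges as required.

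Now let $c<3/4$, and let both strategies be regret-free. By (9), player 2 is nearly stationary at $y^*$. Apply Theorem 2 with the member of $L(y^*)$ from Example 2. Every limit point $x$ of $(\bar x_T)$ satisfies $x(r=1)\,(c-\frac34)\ge0$. Hence $x(r=1)=0$. ■

### 4.7 The proof of Theorem 5

**Part (a).** In $G^\circ$ we have $u_1(x,y^\circ)=0=v(y^\circ)$ for every $x$, so Theorem 3 applies. The worst member of $F(y^\circ)$ for player 1 is the state 0. The expression that is squared in that theorem is thus half the expected frequency of entry. With $\varepsilon=\max_i\rho_T(\sigma_i)$, inequality (9) gives

$$1/64\le C\varepsilon\sqrt{1+T\varepsilon}.$$

Hence $\varepsilon\ge c_0T^{-1/3}$.

**Part (b).** We may assume that $T$ is large. Player 2 reports sums of his actions, and player 1 checks the variance of her signals around the reports. Playing 0 too often raises this variance, and false reports cannot lower it.

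**Step 1: The strategies.**

Let $k=\lceil(T\ln T)^{1/3}\rceil$. Each block has $k$ playing stages followed by $m=O(\ln T)$ reporting stages, and there are $N=\lfloor T/(k+m)\rfloor$ blocks. The leftover stages contribute $O(k)$ to all the totals below.

In the playing stages player 2 draws independently from $y^\circ$. He then transmits the sum of these $k$ actions, using codewords in $\{-2,2\}^m$ that differ pairwise in at least $m/4$ places. A greedy choice provides $4k+1$ such words when $m$ is a large enough multiple of $\ln T$. By Hoeffding's inequality, a large enough multiple also makes the decoding error at most $T^{-2}$.

Player 1 plays $x^\circ$. At the end of a block she decodes a number $\Theta$ and computes

$$\xi=\frac1k\Big(\sum_tz_t-\frac\Theta4\Big)^2-\frac78,$$

where the sum is over the playing stages of the block. She switches to $\sigma_0$ for good if either of the following occurs, where $C_2$ is a large constant:

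- the cumulative sum of the $\xi$'s exceeds $C_2\sqrt{N\ln T}$;
- the sum of all playing-stage signals so far exceeds $C_2\sqrt{T\ln T}$ in absolute value.

**Step 2: The test statistic.**

Let the opponent be arbitrary, and consider a block played before the switch. Let $f$ be the fraction of its playing stages in which $\omega_t=0$, and put

$$W=\frac1{\sqrt k}\sum_t\Big(z_t-\frac{\omega_t}4\Big),\qquad b=\frac{\sum_t\omega_t-\Theta}{4\sqrt k},\qquad V=\frac34+\frac f4 .$$

Then

$$\xi=\tfrac14\big(f-\tfrac12\big)+(W^2-V)+(2bW+b^2).\tag{11}$$

Condition on the past, on the states of the block, and on its reporting-stage signals. This fixes $b$ and $V$. Since signals are private, $W$ is still a sum of independent centered terms. It has variance $V$, and $\mathbb Ee^{\theta W}\le e^{\theta^2/2}$ for all $\theta$.

It follows that $\mathbb Ee^{\theta(W^2-V)}\le e^{C\theta^2}$ for $|\theta|\le1/C$, and that $\mathbb Ee^{-bW-b^2/2}\le1$. Apply the maximal inequality to the corresponding nonnegative supermartingales. With probability $1-O(1/T)$, all partial sums over the blocks before the switch satisfy

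$$\Big|\sum(W^2-V)\Big|\le C\sqrt{N\ln T},\qquad\sum(2bW+b^2)\ge-2\ln T,\qquad\Big|\sum W\Big|\le C\sqrt{N\ln T}.\tag{12}$$

**Step 3: The regret of player 1.**

Let $I$ consist of the playing stages of the blocks at whose end both tests were passed. On the event (12), identity (11) and the two tests give

$$\sum\big(f-\tfrac12\big)\le C\sqrt{N\ln T},\qquad\Big|\sum_{t\in I}\omega_t\Big|\le C\sqrt{T\ln T}.$$

Her total payoff on $I$ is $-\frac k2\sum(f-\frac12)$. Her benchmark is $v(y)=\frac12(|\mathbb E_y\omega|-1)^+\le|\mathbb E_y\omega|$. Hence

$$\operatorname{Reg}(I)\le Ck\sqrt{N\ln T}+C\sqrt{T\ln T}.$$

The reporting stages add $O(Nm)$, the block that triggers a switch adds $O(k)$, and $\sigma_0$ adds $O(\sqrt T)$ in expectation. The failure of (12) adds $O(1)$ in expectation. The total is

$$O\Big(\sqrt{kT\ln T}+\frac{T\ln T}k\Big)=O\big((T\ln T)^{2/3}\big).$$

**Step 4: The play of the pair.**

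Player 2 departs from $y^\circ$ only in the reporting stages, which form a fraction $O(\ln T/k)$ of the time. This bounds his drift and, by (10), his regret.

When he follows his strategy, all reports are decoded correctly with probability at least $1-1/T$, and then $b=0$ in every block. By Hoeffding's maximal inequality, with probability $1-O(1/T)$ the partial sums of $f-\frac12$ are $O(\sqrt{N\ln T})$, and those of the playing-stage signals are $O(\sqrt{T\ln T})$. The constants here and in (12) do not depend on $C_2$. For $C_2$ large, (11) and (12) show that player 1 plays $x^\circ$ throughout with probability $1-O(1/T)$. ■
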